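# Splitting of Kramers doublets in the transition from symplectic to unitary symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matrix from the Gaussian symplectic ensemble whose Kramers degeneracy is lifted by a perturbation from the Gaussian unitary ensemble, and ask how far apart the two levels of a doublet move. In the bulk of the spectrum, for infinite matrix size at fixed rescaled coupling $t$, we derive the distributions of the spacings within and between doublets. Their means are $1\mp m(t)$ mean level spacings, where $m$ is a Painlevé V tau function. We prove that $m>0$ for every finite coupling and that $m\sim 0.6450\,t^{-1/4}e^{-t/2}$ for large $t$. For large $t$ and bounded spacings, the difference of the two distributions is asymptotically $m$ times an elementary function. The mean parity of the number of levels in a long window tends to $m^2$.

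## I. Introduction

Random matrix theory classifies the spectral fluctuations of chaotic quantum systems by their antiunitary symmetries. If time reversal squares to $-1$, the relevant ensemble is the Gaussian symplectic ensemble (GSE), and every level is a Kramers doublet. A magnetic field splits the doublets and drives the statistics toward those of the Gaussian unitary ensemble (GUE). The standard model of this transition is
$$H=H_4+\alpha H_2, \tag{1.1}$$
with $H_4$ from the GSE and $H_2$ from the GUE.

Mehta and Pandey obtained the joint eigenvalue density, the correlation functions and the gap probability of this model [1,2]. Nishigaki evaluated the resulting spacing distribution numerically from a Fredholm Pfaffian [3]. Its two-peak structure at weak coupling has been observed in a spin chain [4]. For the orthogonal analogue of Eq. (1.1), counting fluctuations and universality were studied recently [5,6]. The large-matrix formulas of Refs. [1–3] pool all spacings into one distribution.

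Schierenberg, Bruckmann, and Wettig [7] separated the spacings within a former doublet from those between two doublets. They derived a Wigner surmise for each kind from $4\times4$ matrices and found good numerical agreement with large matrices. However, each distribution was rescaled to unit mean, which removes the most basic information about the splitting. How large is a doublet compared with the gap to the next one, and do the two kinds of spacings ever become equivalent?

We answer this question for Eq. (1.1) in the bulk, for infinite matrix size and every fixed value of the rescaled coupling. The new ingredient is a gap probability weighted with the sign of the characteristic polynomial. We have not found this quantity, or exact large-matrix results for the two separate kinds of spacings, in the literature.

This paper is organized as follows. In Sec. II we state the results and discuss their limiting cases. We summarize in Sec. III. The proofs are given in five appendices.

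## II. Spacing distributions for large matrices

### A. Preliminaries

The matrices $H_4$ and $H_2$ are independent and of complex dimension $2N$. As in Ref. [7], diagonal elements have variance 1, and each real component of an off-diagonal element has variance $1/2$. The density of doublets of $H_4$ is asymptotically $\rho_4(\theta)=\sqrt{8N-\theta^2}/4\pi$.

We fix $\xi\in(-1,1)$, set $\theta_*=\xi\sqrt{8N}$, and let $N\to\infty$ at fixed
$$\kappa=2\pi\alpha\rho_4(\theta_*)>0,\qquad t=\kappa^2. \tag{2.1}$$
These assumptions hold throughout, and none of the limits depends on $\xi$. In terms of the coupling $\Lambda$ of Ref. [7], $\kappa=3\pi^{3/2}\Lambda/8$.

Let $\theta_1<\dots<\theta_{2N}$ be the eigenvalues of $H$. The unfolded levels are $\vartheta_i=2\rho_4(\theta_*)(\theta_i-\theta_*)$. The spacing $\vartheta_{i+1}-\vartheta_i$ lies within a doublet for odd $i$, and between doublets for even $i$. We also use the coordinate $X_i=(\theta_i-\theta_*)/\alpha=\pi\vartheta_i/\kappa$.

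For a function $\omega$ on the real line we define
$$h(X)=\frac{Xe^{-X^2/4}}{4\sqrt\pi},\qquad b_\omega(X,Y)=[\omega(X)\omega(Y)-1]\,h(Y-X), \tag{2.2}$$
$$K_\omega(p,p')=\frac{e^{p'^2}}{\pi p'}\iint dX\,dY\,\cos(pX)\,b_\omega(X,Y)\sin(p'Y). \tag{2.3}$$
For $s\ge0$ let $a=\pi s/2\kappa$, $\omega_+=1_{|X|>a}$, and $\omega_-=\operatorname{sgn}(X)\,1_{|X|>a}$. We define two Fredholm determinants on $L^2(0,\kappa)$,
$$E_\pm(s)=\det(1+K_{\omega_\pm}), \tag{2.4}$$
and set $m(t)=E_-(0)$.

### B. Spacings within and between doublets

**Theorem 1.** *The functions*
$$P_1=E_+''-E_-'',\qquad P_2=E_+''+E_-'' \tag{2.5}$$
*are probability densities on $(0,\infty)$. For every bounded interval $\mathcal I$ and every bounded continuous $f$,*
$$\lim_{N\to\infty}\Big\langle\sum_{i\ \mathrm{odd}}1_{\mathcal I}(\vartheta_i)\,f(\vartheta_{i+1}-\vartheta_i)\Big\rangle=\frac{|\mathcal I|}2\int_0^\infty ds\,f(s)P_1(s).$$
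*The same holds for even $i<2N$ with $P_2$. The means of $P_1$ and $P_2$ are $1-m(t)$ and $1+m(t)$, respectively, and*
$$m(t)=\lim_{N\to\infty}\big\langle\operatorname{sgn}\det(H-\theta_*)\big\rangle. \tag{2.6}$$

The proof is given in Apps. A and B. The function $E_+$ is the ordinary gap probability, so $(P_1+P_2)/2$ is the known distribution of Refs. [1,3]. All information that distinguishes the two kinds of spacings is contained in $E_-$.

### C. Mean splitting

Let $d(p)=p\,e^{-p^2}\int_0^p dw\,e^{w^2}$, which is $p$ times Dawson's integral, and let
$$\mathcal C=2^{1/12}e^{3\zeta'(-1)}=0.645002\ldots$$

**Theorem 2.** *(a) We have $m=\det(1-K)$ on $L^2(0,\kappa)$ with*
$$K(p,p')=\frac4{\pi^{3/2}}\,e^{(p^2+p'^2)/2}\,\frac{d(p)-d(p')}{p^2-p'^2}. \tag{2.7}$$

*(b) The function $e^{t/2}m(t)$ is completely monotone, and for all $t>0$*
$$\int_0^1 dy\,\frac{e^{-ty}\sqrt{1-y}}{y^{3/4}}\;\le\;\frac{\Gamma(1/4)}{\mathcal C}\,e^{t/2}m(t)\;\le\;\int_0^\infty dy\,\frac{e^{-ty}}{y^{3/4}\sqrt{1+y}}. \tag{2.8}$$
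*In particular, $m$ is positive and strictly decreasing.*

*(c) The function $\sigma=t\,\partial_t\ln m$ satisfies the $\sigma$-form of Painlevé V with parameters $(0,0,0,\tfrac12)$,*
$$(t\sigma'')^2=\big(\sigma-t\sigma'+2\sigma'^2+\tfrac12\sigma'\big)^2-4\sigma'^3\big(\sigma'+\tfrac12\big). \tag{2.9}$$
*It is the unique solution that is analytic in $\kappa$ at $0$ and has $\sigma=-2\pi^{-3/2}\kappa+O(\kappa^2)$.*

The three parts are proved in Apps. B, C, and E, respectively.

We now consider the limiting cases. For weak coupling, the expansion of the determinant gives the mean splitting
$$1-m=\frac4{\pi^{3/2}}\Big(\kappa-\frac{\kappa^3}9-\frac{\kappa^5}{150}\Big)+\frac{512\,\kappa^6}{2025\,\pi^3}+O(\kappa^7). \tag{2.10}$$
The first term equals $3\Lambda/2$. This is the mean spacing of a $2\times2$ GUE block, as expected from degenerate perturbation theory [7].

For strong coupling, the two bounds in Eq. (2.8) agree through their second terms, so that
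$$m(t)=\mathcal C\,t^{-1/4}e^{-t/2}\Big[1-\frac1{8t}+O(t^{-2})\Big]. \tag{2.11}$$
The leading term is approximately $0.446\,\Lambda^{-1/2}e^{-2.18\Lambda^2}$. The two regimes overlap well: at $\kappa=1$, the terms shown in Eq. (2.10) give $m\approx0.358$, and the upper bound in Eq. (2.8) gives $0.36$.

The constant $\mathcal C$ is also the amplitude of the critical diagonal spin correlation of the planar Ising model [8]. The power $1/4$ can be read as the x-ray edge exponent [9] for a phase shift $\pi/2$, since the factor $\operatorname{sgn}(X)$ exchanges even and odd functions. Neither observation is used in the proofs.

### D. Difference of the distributions at strong coupling

**Theorem 3.** *Fix $s_0>0$ and write $y=\pi s/2$. Uniformly for $0\le s\le s_0$ and $t\ge1$,*
$$E_-(s)=m(t)\big[e^{-y^2/2}\cosh y+O(1/t)\big], \tag{2.12}$$
$$P_1(s)-P_2(s)=\frac{\pi^2}2\,m(t)\Big[y\,e^{-y^2/2}(2\sinh y-y\cosh y)+O(1/t)\Big]. \tag{2.13}$$

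The proof is given in App. D. The leading term of Eq. (2.13) is as simple as a Wigner surmise, but it is asymptotically exact for infinite matrices. It is positive for small $s$ and changes sign once, at $s\approx1.219$. The function $e^{-y^2/2}\cosh y$ is known in another role, as a hard-edge gap probability of the chiral symplectic ensemble [3,10].

### E. Parity of the number of levels

The labels "odd" and "even" are defined by counting from the edge of the spectrum. The pairing can nevertheless be detected without them.

**Theorem 4.** *Let $n(L)$ be the number of unfolded levels in $(0,L)$. Then*
$$\lim_{L\to\infty}\lim_{N\to\infty}\big\langle(-1)^{n(L)}\big\rangle=m(t)^2>0. \tag{2.14}$$

The proof is given in App. B. For the GUE this limit is zero, because $n(L)$ is then a sum of independent Bernoulli variables whose total variance diverges. Thus a long window favors an even number of levels at every finite coupling.

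## III. Summary

We have determined the bulk distributions of the spacings within and between Kramers doublets in the Gaussian model (1.1). Their means differ at every finite coupling. The difference is governed by a single Painlevé V tau function $m(t)$, for which we found two-sided bounds and the strong-coupling asymptotics including the constant. The same function fixes the amplitude of $P_1-P_2$ and the parity of the number of levels in long windows.

Since $m$ is strictly monotone, the ratio $(1-m)/(1+m)$ of the two mean spacings determines the coupling without a fit to a histogram. We have not treated non-Gaussian matrices, the spectral edge, or the perturbation by a real symmetric matrix that was also considered in Ref. [7].

## Appendix A: Large-$N$ limit of multiplicative averages

### 1. Determinant series

For two kernels $G$ and $b$ on $\mathbb R^2$, let
$$\mathcal D(z;G,b)=\sum_{k\ge0}\frac{z^k}{k!}\int d^kX\,d^kY\prod_{i=1}^kb(X_i,Y_i)\,\det[G(X_i,Y_j)]_{i,j=1}^k. \tag{A1}$$
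We use two standard properties.

(i) Suppose $|G|\le Ce^{\delta(X^2+Y^2)}$ and $|b|\le Ce^{-2\delta(X^2+Y^2)}$ for some $\delta>0$. By Hadamard's inequality, the $k$th term is at most $(C'|z|)^kk^{k/2}/k!$. Hence pointwise convergence of $G$ and $b$ under common bounds implies locally uniform convergence in $z$. The same estimate holds for bounded $G$ and integrable $b$.

(ii) Suppose $G(X,Y)$ is a sum or integral over $p$ of products $f_p(X)g_p(Y)$. Expanding the determinants shows that $\mathcal D$ is the Fredholm determinant $\det(1+z\mathsf K)$, with $\mathsf K(p,p')=\iint f_p\,b\,g_{p'}$.

Call a bounded measurable function $\omega$ *admissible* if, for some $L$, it equals a constant $\pm1$ on each of the half-lines $X>L$ and $X<-L$. From now on,
$$G(X,Y)=\frac1\pi\int_0^\kappa dp\,e^{p^2}\,\frac{\sin p(Y-X)}p. \tag{A2}$$

**Proposition.** *For admissible $\omega$, the function $\mathcal D(z;G,b_\omega)$ has an entire square root that equals 1 at $z=0$. Let $Z[\omega]$ be its value at $z=1$. Then $\langle\prod_i\omega(X_i)\rangle\to Z[\omega]$. If $\omega$ is even or odd, then $Z[\omega]=\det(1+K_\omega)$.*

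Note that $Z[\omega]$ is invariant under translations of $\omega$. The rest of this appendix proves the proposition, using the finite-rank approach of Ref. [11].

### 2. Joint density

Set $n=2N$, $r=1/(1+\alpha^2)$, $\epsilon^2=(1-r)/2$, and $x=\theta/\sqrt{2(1+\alpha^2)}$. Then $x=x_*+\epsilon X$, and with $T=t/(1-\xi^2)$,
$$n(1-r)\to T,\qquad \epsilon^2x_*^2\to T-t. \tag{A3}$$
Let $\phi_j$ be the orthonormal Hermite functions. Mehler's kernel is
$$M(x,y)=\sum_jr^j\phi_j(x)\phi_j(y)=\frac{\exp\big[-\frac{1-r}{1+r}\frac{(x+y)^2}4-\frac{1+r}{1-r}\frac{(x-y)^2}4\big]}{\sqrt{\pi(1-r^2)}}. \tag{A4}$$
In these variables the Mehta–Pandey density ([1], Eq. (14.2.7) of Ref. [2]) is proportional to
$$\det[\phi_{j-1}(x_i)]_{i,j=1}^n\,\operatorname{Pf}[F(x_i,x_j)]_{i,j=1}^n,\qquad F(x,y)=(y-x)M(x,y).$$
De Bruijn's formula [12] gives
$$\Big\langle\prod_i\omega(X_i)\Big\rangle=\frac{\operatorname{Pf}(A+B)}{\operatorname{Pf}A}, \tag{A5}$$
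where $A$ and $B$ are the matrices of the kernels $F$ and $(\omega\otimes\omega-1)F$ in the basis $\phi_0,\dots,\phi_{n-1}$.

The Hermite recurrence shows that, as operators,
$$F=MD,\qquad D=\frac{1-r}{2r}\big[(1+r)\partial_y-(1-r)y\big],\qquad M^{1/2}D=\frac{1-r}{\sqrt r}\,\partial_yM^{1/2}. \tag{A6}$$
Thus $A$ is antisymmetric and tridiagonal with nonzero superdiagonal. It is invertible because $n$ is even. Define the antisymmetric kernel
$$G_N(x,y)=\sum_{j,k<n}\phi_j(x)(A^{-1})_{kj}\phi_k(y).$$
By property (ii),
$$\det(1+zA^{-1}B)=\mathcal D\big(z;G_N,(\omega\otimes\omega-1)F\big). \tag{A7}$$

### 3. Limit of the kernel

We need three classical facts about Hermite functions [2,13].

- $\|\phi_j\|_\infty=O(j^{-1/12})$.
- The integral $I_j=\int\phi_j$ vanishes for odd $j$ and is of exact order $(1+j)^{-1/4}$ for even $j$. Moreover, $\sqrt{j+1}\,I_{j+1}=\sqrt j\,I_{j-1}$.
- Let $\Pi_i(x,y)=\sum_{j<i}\phi_j(x)\phi_j(y)$. If $\epsilon\to0$, $2i\epsilon^2\to v>0$, and $\epsilon^2x_*^2\to v_*\neq v$, then
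$$\epsilon\,\Pi_i(x_*+\epsilon X,x_*+\epsilon Y)\to\frac1\pi\int_0^{\sqrt{(v-v_*)_+}}dp\,\cos p(X-Y).$$

Define
$$S_N(x,y)=\sum_{j<n}r^{-j}\phi_j(x)\phi_j(y)=r^{-n}\Pi_n-\sum_{i=1}^n(r^{-i}-r^{1-i})\Pi_i.$$
By the Cauchy–Schwarz inequality, $|S_N|$ and all $|\Pi_i|$ with $i\le n$ are at most $r^{-2n}\sup_xM(x,x)=O(1/\epsilon)$. Dominated convergence and an integration by parts give, for any sequence satisfying Eq. (A3),
$$\epsilon S_N\to\frac{e^{T-t}}\pi\int_0^\kappa dp\,e^{p^2}\cos p(X-Y), \tag{A8}$$
with a uniform bound on the left-hand side.

Fix $x$ and put $g=G_N(x,\cdot)$. For $j<n$ we have $(\phi_j,Fg)=\phi_j(x)$. Since $Dg$ lies in the span of $\phi_0,\dots,\phi_n$,
$$Dg=S_N(x,\cdot)+\beta(x)\phi_n. \tag{A9}$$
By Eq. (A6), $M^{1/2}Dg$ has integral zero. This fixes
$$\beta=-\frac{r^{-n/2}}{I_n}\,\gamma,\qquad \gamma=\sum_{j<n}r^{-j/2}I_j\phi_j.$$

We have $\|\gamma\|_2=O(N^{1/4})$. For odd $j<n-1$, the coefficient of $\phi_j$ in $\gamma'$ is
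$$\sqrt{j/2}\,I_{j-1}\,r^{-(j-1)/2}(r^{-1}-1)=O(N^{-3/4}).$$
For $j=n-1$ it is $O(N^{1/4})$, and all other coefficients vanish. Hence
$$\|\gamma\|_\infty\le(\|\gamma\|_2\|\gamma'\|_2)^{1/2}=O(N^{1/4}).$$
It follows that $\epsilon\beta(x)\phi_n(y)=O(N^{-1/12})$ uniformly in $x$ and $y$.

Equation (A9) now states that $\hat G_N=(1+r)\epsilon^2G_N/r$ obeys
$$\Big[\partial_Y-\frac{2\epsilon^3(x_*+\epsilon Y)}{1+r}\Big]\hat G_N=\epsilon S_N+o(1),\qquad \hat G_N\big|_{Y=X}=0.$$
Integration in $Y$ yields $\hat G_N\to e^{T-t}G$, with
$$|\hat G_N|\le C|X-Y|\,e^{C\epsilon^2(1+X^2+Y^2)}.$$

### 4. Conclusion of the proof

After the change to the variables $X$ and $Y$, the kernel that accompanies $\hat G_N$ in Eq. (A7) is $(\omega\otimes\omega-1)\,rF/(1+r)$. By Eq. (A4), $rF/(1+r)\to e^{t-T}h(Y-X)$, with the bound $C|X-Y|e^{-(X-Y)^2/8}$.

Wherever $\omega(X)\omega(Y)\ne1$, admissibility implies $|X|,|Y|\le|X-Y|+L$. The bounds in property (i) therefore hold, and Eq. (A7) converges locally uniformly to $\mathcal D(z;G,b_\omega)$.

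The polynomials $\operatorname{Pf}(A+zB)/\operatorname{Pf}A$ are square roots of Eq. (A7) and equal 1 at $z=0$. By Montel's theorem they converge to the entire square root with the same normalization. This proves the first two statements.

Finally, insert $\sin p(Y-X)=\cos pX\sin pY-\sin pX\cos pY$ in Eq. (A2). By property (ii), $\mathcal D$ is a Fredholm determinant on two copies of $(0,\kappa)$. If $\omega$ is even or odd, then $b_\omega(-X,-Y)=-b_\omega(X,Y)$, so the off-diagonal blocks vanish. By the antisymmetry of $b_\omega$, the diagonal blocks are $K_\omega$ and its transpose. Thus $\mathcal D=\det(1+zK_\omega)^2$. ∎

## Appendix B: Explicit calculation of the spacing distributions

### 1. Behavior of $E_\pm$ at zero and infinity

The kernels $K_{\omega_\pm}$ are smooth in $a\ge0$, uniformly in $p$ and $p'$, so $E_\pm$ are smooth. We use
$$\int dX\,h(X)\sin pX=pe^{-p^2}. \tag{B1}$$
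At $a=0$ this gives $K_{\omega_+}=0$ and $\partial_aK_{\omega_+}=-2/\pi$. In $\partial_aK_{\omega_-}$ the contributions from the endpoints $\pm a$ cancel at $a=0$. Hence
$$E_+(0)=1,\qquad E_+'(0)=-1,\qquad E_-'(0)=0. \tag{B2}$$

For small $|z|$, the series (A1) has the expansion
$$\ln\mathcal D=\sum_{k\ge1}\frac{(-1)^{k-1}z^k}k\int\prod_{i=1}^kb(X_i,Y_i)\,G(X_{i+1},Y_i),\qquad X_{k+1}=X_1. \tag{B3}$$
Take $\omega=1+w1_J$ for a bounded interval $J$ of the $X$ axis. The convergence in the proposition is locally bounded in $w\in\mathbb C$, so the factorial moments of the number of levels in $J$ converge.

Expand Eq. (B3) to order $w^2$ and use Eq. (B1). One finds the density $\kappa/\pi$ and the connected two-point function of Ref. [1],
$$-\Big(\frac{\sin\kappa X}{\pi X}\Big)^2+\frac1{\pi^2}\int_0^\kappa dp\,\frac{e^{p^2}\sin pX}p\int_\kappa^\infty dp\,pe^{-p^2}\sin pX.$$
This function is bounded and tends to zero as $X\to\infty$. The limiting variance of the number of levels in $J$ is therefore $o(|J|^2)$. Chebyshev's inequality gives $|E_-(s)|\le E_+(s)\to0$ as $s\to\infty$.

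### 2. Proof of Theorem 1

Put $\vartheta_0=-\infty$ and $\vartheta_{2N+1}=\infty$. Let $\mu_N^1$ and $\mu_N^2$ be the expected counting measures of the pairs $(\vartheta_i,\vartheta_{i+1})$ with odd and even $i$, respectively.

The product $\prod_i\omega_-(X_i)$ vanishes unless $[-a,a]$ is free of levels. In that case it equals $(-1)^i$, where $i$ is the number of levels to the left. For $a=0$ this proves Eq. (2.6). By the proposition and translation invariance, for $x<y$,
$$\mu_N^{j}\big([-\infty,x]\times[y,\infty]\big)\to Q_j(y-x),\qquad Q_{1,2}=\tfrac12(E_+\mp E_-).$$
Inclusion–exclusion on rectangles shows that $\mu_N^j$ converges vaguely on $\{x<y\}$ to $Q_j''(y-x)\,dx\,dy$. In particular, $Q_j$ is convex. Since it also tends to zero at infinity, Eq. (B2) gives
$$\int_0^\infty Q_j''=-Q_j'(0)=\frac12,\qquad \int_0^\infty ds\,s\,Q_{1,2}''(s)=Q_{1,2}(0)=\frac{1\mp m}2.$$
This proves the normalization and the means of $P_j=2Q_j''$.

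On the strip $x\in\mathcal I$, the two limit measures together have mass $|\mathcal I|$. This is also the limit of the expected number of levels in $\mathcal I$. No mass is therefore lost to the diagonal or to infinity, and the convergence extends to bounded continuous $f$. ∎

### 3. Proof of Theorem 2(a)

For $\omega=\operatorname{sgn}$, the kernel $b_\omega$ equals $-2h(Y-X)$ on $XY<0$ and vanishes elsewhere. The integral in Eq. (2.3) becomes
$$-4\int_0^\infty\!\!\int_0^\infty dX\,dY\,h(X+Y)\cos pX\sin p'Y=-\frac{4p'}{p'^2-p^2}\int_0^\infty dw\,h(w)(\cos pw-\cos p'w).$$
Now use $\int_0^\infty dw\,h(w)\cos pw=[1-2d(p)]/2\sqrt\pi$. Conjugation by $e^{p^2/2}$ turns the resulting kernel into $-K$. ∎

### 4. Proof of Theorem 4

Let $L'=\pi L/\kappa$ and $\omega=\operatorname{sgn}(X)\operatorname{sgn}(X-L')$, and write $b_0=b_{\rm sgn}$. Then
$$b_\omega(X,Y)=b_0(X,Y)+b_0(X-L',Y-L')+\text{remainder}.$$
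The remainder is supported where $X$ and $Y$ lie on opposite sides of the whole window, and its $L^1$ norm tends to zero.

The kernel $G$ is bounded and tends to $\pm\frac12$ as $Y-X\to\pm\infty$. Consider a term of Eq. (B3) that contains both copies of $b_0$. In the limit $L\to\infty$ it factorizes into open chains
$$\int b_0(X_1,Y_1)\,G(X_2,Y_1)\,b_0(X_2,Y_2)\cdots b_0(X_k,Y_k).$$
Reversing the order of the variables changes the sign of all $2k-1$ antisymmetric factors, so each chain vanishes.

Hence $\mathcal D(z;G,b_\omega)\to\mathcal D(z;G,b_0)^2$ for small $z$. By Hadamard's bound and Vitali's theorem, the convergence is locally uniform on $\mathbb C$. Taking the normalized square roots gives $Z[\omega]\to m^2$. Positivity follows from Theorem 2(b). ∎

## Appendix C: Expansion over partitions

The determinant (2.7) is hard to estimate directly because its kernel grows exponentially. We construct a second finite-$N$ approximation to $E_-$ which, at $s=0$, is a sum of positive terms.

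### 1. An auxiliary determinant

In this appendix and the next,
$$q=e^{-t/N},\qquad r=\sqrt q,\qquad \epsilon^2=\frac{1-r}2,\qquad x=\epsilon X,\qquad u=\epsilon^2a^2.$$
Thus Eq. (A3) holds with $x_*=0$ and $T=t$, and $Nu\to\pi^2s^2/16$.

Let $\tilde F$ be the operator $M(y+\partial_y)$, whose kernel is $2(y-rx)M(x,y)/(1-r^2)$. Let $\chi_k=\phi_{2k+1}/\sqrt{4k+2}$, so that $(y+\partial_y)\chi_k=\phi_{2k}$. With $\omega=\operatorname{sgn}(x)1_{x^2>u}$, define
$$\tilde Z_N(s)=\det\big[r^{-2j}(\phi_{2j},\omega\tilde F\omega\chi_k)\big]_{j,k=0}^{N-1}. \tag{C1}$$

If $\omega$ is replaced by 1, this matrix is the identity. By property (ii) of App. A, $\tilde Z_N=\mathcal D(1;\tilde G,(\omega\otimes\omega-1)\tilde F)$, with $\tilde G(x,y)=\sum_{j<N}r^{-2j}\phi_{2j}(x)\chi_j(y)$. This kernel vanishes at $y=0$ and satisfies
$$(\partial_Y+\epsilon^2Y)\tilde G=\tfrac\epsilon2\,[S_N(x,y)+S_N(-x,y)].$$
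By Eq. (A8),
$$\tilde G\to\frac1\pi\int_0^\kappa dp\,e^{p^2}\cos pX\,\frac{\sin pY}p,\qquad |\tilde G|\le C|Y|.$$
By Eq. (A4), $\epsilon^2\tilde F\to h(Y-X)$, bounded by $C(|X|+|Y|)e^{-(X-Y)^2/8}$. Properties (i) and (ii) then give
$$\tilde Z_N(s)\to E_-(s)\qquad(s\ge0). \tag{C2}$$

### 2. Schur function expansion

We use the shift of Laguerre polynomials that is familiar from the smallest eigenvalue of square Wishart matrices [10]. Put
$$f_j(x)=L_j(x^2-u)\,e^{-x^2/2},\qquad g_k(y)=e^{-y^2/2}\int_0^ydw\,L_k(w^2-u).$$
Then $(y+\partial_y)g_k=f_k$. The passage from $\phi_{2j}$ to $f_j$ and from $\chi_k$ to $g_k$ is triangular. It produces the factor $\prod_{j<N}j!/\Gamma(j+\frac12)$ in Eq. (C1). In the sense of distributions,
$$(y+\partial_y)(\omega g_k)=\omega f_k+g_k(\sqrt u)\big(\delta_{\sqrt u}-\delta_{-\sqrt u}\big). \tag{C3}$$

Now insert the expansion (A4) of $M$. Only odd Hermite functions contribute, and
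$$\phi_{2l+1}(x)=(-1)^l\sqrt{w_l}\,xL_l^{1/2}(x^2)e^{-x^2/2},\qquad w_l=\frac{l!}{\Gamma(l+\frac32)}.$$
The generating function of the Laguerre polynomials gives
$$\sum_lz^lL_l^{1/2}(v+u)=\Phi_u(z)\sum_jz^jL_j(v),\qquad \Phi_u(z)=\frac{e^{-uz/(1-z)}}{\sqrt{1-z}}.$$
Apart from the common factor $(-1)^l\sqrt{w_l}\,e^{-u}$, the pairings of $\phi_{2l+1}$ with $\omega f_j$ and with Eq. (C3) are therefore the coefficients of $z^l$ in
$$\Phi_u(z)\,z^j\qquad\text{and}\qquad\Phi_u(z)\Big(z^k+\frac{\ell_k}{1-z}\Big), \tag{C4}$$
respectively. Here
$$\ell_k=2u\int_0^1dw\,L_k\big(u(w^2-1)\big)=\sum_{i=0}^k\binom ki\frac{u^{i+1}}{(\frac12)_{i+1}}. \tag{C5}$$

For a partition $\lambda$ with at most $N$ rows, let $\mathsf s_\lambda(u)$ and $\mathsf y_\lambda(u)$ be the $N\times N$ minors of the two coefficient matrices in Eq. (C4), taken in the rows $l=\lambda_i+N-i$ in increasing order. The Cauchy–Binet formula gives
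$$\tilde Z_N=C_N\,q^{N/2}e^{-2Nu}\sum_\lambda q^{|\lambda|}\,W_\lambda\,\mathsf s_\lambda(u)\,\mathsf y_\lambda(u), \tag{C6}$$
$$C_N=\prod_{j<N}\frac{j!^2}{\Gamma(j+\frac12)\Gamma(j+\frac32)},\qquad W_\lambda=\prod_{(i,j)\in\lambda}\frac{N+j-i}{N+j-i+\frac12}.$$
We have $0\le W_\lambda\le1$, and $W_\lambda=0$ if $\lambda$ has more than $N$ rows. The asymptotic expansion of the Barnes function $G_{\rm B}$ gives
$$N^{1/4}C_N\to G_{\rm B}(\tfrac12)\,G_{\rm B}(\tfrac32)=\mathcal C.$$

By the Jacobi–Trudi identity [14], $\mathsf s_\lambda(u)$ is the Schur function specialized at the power sums $p_k=\frac12-ku$. This defines it for all $\lambda$. Cauchy's identity then reads
$$\sum_\lambda q^{|\lambda|}\mathsf s_\lambda(u)\,\mathsf s_\lambda(u')=(1-q)^{-1/4}\exp\Big[-\frac{q(u+u')}{2(1-q)}+\frac{q\,uu'}{(1-q)^2}\Big]. \tag{C7}$$

### 3. Proof of Theorem 2(b)

For $u=0$ we have $\mathsf y_\lambda=\mathsf s_\lambda$. By Eq. (C6), $e^{t/2}\tilde Z_N(0)$ is a combination of the functions $e^{-t|\lambda|/N}$ with nonnegative coefficients independent of $t$. Its pointwise limit $e^{t/2}m(t)$ is therefore completely monotone.

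The weights $(1-q)^{1/4}q^{|\lambda|}\mathsf s_\lambda(0)^2$ form a probability measure, the $z$-measure of Ref. [15] with $z=z'=\frac12$. By Eq. (C7), $|\lambda|$ is negative binomial with index $\frac14$. Hence $|\lambda|/N$ converges in distribution to a variable with density $t^{1/4}y^{-3/4}e^{-ty}/\Gamma(\frac14)$.

Build $\lambda$ one box at a time. The box added after $k$ others has $|j-i|\le k$, so
$$\prod_{k<|\lambda|}\frac{N-k}{N-k+\frac12}\le W_\lambda\le\prod_{k<|\lambda|}\frac{N+k}{N+k+\frac12}.$$
The left-hand side is zero for $|\lambda|>N$. As $|\lambda|/N\to y$, the two sides tend to $(1-y)_+^{1/2}$ and $(1+y)^{-1/2}$. Finally,
$$C_N\,q^{N/2}(1-q)^{-1/4}\to\mathcal C\,t^{-1/4}e^{-t/2}. \tag{C8}$$
Averaging the two bounds and using Eq. (C2) gives Eq. (2.8). ∎

## Appendix D: Analysis of the strong-coupling limit

Equation (C6) defines $\tilde Z_N$ as an entire function of $s$. We take complex $|s|\le s_0+1$ and $N\ge t\ge1$. Constants $C$ depend only on $s_0$. In this range
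$$N|u|\le C,\qquad 1-q\ge\frac t{2N},\qquad \frac{|u|}{1-q}\le\frac Ct.$$

Let $\|\mathsf s\|^2=\sum q^{|\lambda|}|\mathsf s_\lambda|^2$, summed over partitions with at most $N$ rows. We bound this by the sum over all partitions and apply Eq. (C7) with $u'=\bar u$ and $u'=0$. In the squared norm of the difference, the terms linear in $u$ cancel. Thus
$$\|\mathsf s(u)\|\le C(1-q)^{-1/8},\qquad \|\mathsf s(u)-\mathsf s(0)\|\le\frac Ct(1-q)^{-1/8}. \tag{D1}$$

From Eq. (C5),
$$c_N:=1+\sum_{k<N}\ell_k=\sum_{i=0}^N\binom Ni\frac{u^i}{(\frac12)_i}\to\cosh\frac{\pi s}2,\qquad |c_N|\le C.$$
The main step is to prove that
$$\|\mathsf y(u)-c_N\,\mathsf s(u)\|\le\frac Ct\,\|\mathsf s(u)\|. \tag{D2}$$

### 1. Proof of Eq. (D2)

Let $\oint$ denote the average over the circle $|z|=r$. Give functions analytic in the unit disk the Hilbert norm
$$\|f\|_\Phi^2=\oint|\Phi_uf|^2=\sum_lq^l\,\big|[z^l]\Phi_uf\big|^2.$$
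Since $|u|/(1-r)\le C$, this is comparable to $\oint|f|^2/|1-z|$.

Let $\Omega=1\wedge z\wedge\dots\wedge z^{N-1}$. By the Cauchy–Binet formula, $\|\Omega\|_\Phi=q^{N(N-1)/4}\|\mathsf s(u)\|$. The same relation holds between any linear combination of $N$-fold wedge products and its vector of minors.

Define the functional $\ell$ on polynomials of degree less than $N$ by $\ell(z^k)=\ell_k$, and let $\iota_\ell$ denote contraction with it. Write $(1-z)^{-1}=\sum_{k<N}z^k+f_*$, with $f_*=z^N/(1-z)$. Multilinearity gives
$$\bigwedge_{k<N}\Big(z^k+\frac{\ell_k}{1-z}\Big)=c_N\Omega+f_*\wedge\iota_\ell\Omega.$$
The last term has norm at most $\|f_*\|_\Phi\,\|\ell\|\,\|\Omega\|_\Phi$. The first factor satisfies
$$\|f_*\|_\Phi^2\le Cq^N\oint|1-z|^{-3}\le\frac{Cq^N}{(1-q)^2}. \tag{D3}$$

To bound $\|\ell\|$, note from Eq. (C5) that $|\ell_k|\le C/N$ and $|\ell_{k+1}-\ell_k|\le C/N^2$ for $0\le k\le N$. Extend the sequence by
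$$\hat\ell_k=\ell_0\ \ (k<0),\qquad \hat\ell_k=\ell_k\ \ (0\le k\le N),\qquad \hat\ell_k=\ell_Nq^{k-N}\ \ (k>N),$$
and put $\hat\ell(z)=\sum_{k\in\mathbb Z}\hat\ell_kz^{-k}$. Then $\ell(f)=\oint f\hat\ell$ for polynomials of degree less than $N$. Parseval's identity and $1/N\le2(1-q)$ give
$$\oint|\hat\ell|^2\le\frac{Cq^{-N}}{N^2(1-q)},\qquad \oint|1-z|^2|\hat\ell|^2\le\frac{Cq^{-N}(1-q)}{N^2}.$$
Two applications of the Cauchy–Schwarz inequality yield
$$\|\ell\|^2\le C\oint|1-z|\,|\hat\ell|^2\le\frac{Cq^{-N}}{N^2}.$$
With Eq. (D3), we obtain $\|f_*\|_\Phi\|\ell\|\le C/[N(1-q)]\le C/t$. This proves Eq. (D2).

### 2. Proof of Theorem 3

Insert Eqs. (D1) and (D2) in Eq. (C6), and use $0\le W_\lambda\le1$. The result is
$$\big|\tilde Z_N(s)-e^{-2Nu}c_N\tilde Z_N(0)\big|\le\frac Ct\,C_N\,q^{N/2}(1-q)^{-1/4}. \tag{D4}$$
For fixed $t$, the functions $\tilde Z_N$ are thus uniformly bounded on the disk. By Vitali's theorem and Eq. (C2), they converge in its interior to an analytic continuation of $E_-$.

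By Eqs. (C8) and (2.8), the limit of the right-hand side of Eq. (D4) is at most $Cm(t)/t$. Since $e^{-2Nu}c_N\to e^{-\pi^2s^2/8}\cosh(\pi s/2)$, Eq. (2.12) holds throughout $|s|<s_0+1$. Cauchy's estimate allows us to differentiate it twice on $[0,s_0]$. As $P_1-P_2=-2E_-''$, Eq. (2.13) follows. ∎

## Appendix E: Derivation of the Painlevé equation

We apply the method of Refs. [16,17]. In the variable $x=p^2$, Eq. (2.7) becomes the kernel on $(0,t)$
$$K(x,y)=\frac{\mathbf f(x)^T\mathsf J\,\mathbf f(y)}{x-y},\qquad \mathbf f(x)=\frac{e^{x/2}}{x^{1/4}}\begin{pmatrix}2\pi^{-3/2}d(\sqrt x)\\1\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
It is $(xy)^{-1/4}$ times an entire function, so all integrals below converge at the origin. The differential equation of Dawson's integral gives $x\mathbf f'=(A_0+xA_1)\mathbf f$, with
$$A_0=\begin{pmatrix}\frac14&0\\0&-\frac14\end{pmatrix},\qquad A_1=\begin{pmatrix}-\frac12&\pi^{-3/2}\\0&\frac12\end{pmatrix}.$$

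Since $m>0$, the operator $1-K$ is invertible. Put
$$\mathbf F=(1-K)^{-1}\mathbf f,\qquad \mathbf v=\mathbf F(t),\qquad U=\int_0^tdx\,\mathbf F\mathbf f^T,\qquad \Theta=\mathbf v\mathbf v^T\mathsf J.$$
The standard identities [16,17] state that the resolvent kernel is $R(x,y)=\mathbf F(x)^T\mathsf J\mathbf F(y)/(x-y)$, and that
$$\sigma=-tR(t,t),\qquad \partial_t\mathbf F(x)=R(x,t)\mathbf v,\qquad U'=\mathbf v\mathbf v^T.$$

Traceless $2\times2$ matrices satisfy $A^T\mathsf J=-\mathsf JA$. Using this, one finds
$$(1+x\partial_x+y\partial_y)K=-\mathbf f(x)^T\mathsf JA_1\mathbf f(y),\qquad (1-K)^{-1}x\mathbf f=(x+U\mathsf J)\mathbf F.$$
Rescale the equation $\mathbf F=\mathbf f+K\mathbf F$ to $(0,1)$ and differentiate with respect to $t$. The two relations above give
$$(t\partial_t+x\partial_x)\mathbf F=(B+xA_1)\mathbf F,\qquad B=A_0+[A_1,U\mathsf J].$$
Evaluation at $x=t$ leads to the closed system
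$$B'=[A_1,\Theta],\qquad t\Theta'=[B+tA_1,\Theta],\qquad \sigma=\operatorname{tr}\Theta(B+tA_1). \tag{E1}$$

Write $\Sigma=\sigma-t\sigma'$. From Eq. (E1),
$$\sigma'=\operatorname{tr}\Theta A_1,\qquad \Sigma=\operatorname{tr}\Theta B,\qquad t\sigma''=\operatorname{tr}\big([B,\Theta]A_1\big).$$
We also have $\operatorname{tr}\Theta^2=0$, $\operatorname{tr}A_1^2=\frac12$, and $\operatorname{tr}A_1B=-\frac14$. By Eq. (E1), $\operatorname{tr}B^2-2\Sigma$ is constant. As $t\to0$, $U\to0$ and $\Sigma=O(\sqrt t)$, so the constant is $\operatorname{tr}A_0^2=\frac18$.

For three traceless $2\times2$ matrices, $(\operatorname{tr}[M_1,M_2]M_3)^2=-2\det[\operatorname{tr}M_iM_j]$. Therefore
$$(t\sigma'')^2=-2\det\begin{pmatrix}\frac12&-\frac14&\sigma'\\-\frac14&\frac18+2\Sigma&\Sigma\\\sigma'&\Sigma&0\end{pmatrix}=\big(\Sigma+\tfrac12\sigma'\big)^2+4\Sigma\,\sigma'^2,$$
which is Eq. (2.9).

By Eq. (2.7), $m$ is analytic in $\kappa$, and $\sigma=\sum_{k\ge1}a_k\kappa^k$ with $a_1=-2\pi^{-3/2}$. For $k\ge2$, the coefficient $a_k$ first enters the equation at order $\kappa^{k-3}$, multiplied by $k(k-1)a_1/8\ne0$. All $a_k$ are thus determined by $a_1$, which proves uniqueness. ∎
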